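\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\Ex}{\mathbb E}
\newcommand{\di}{\,\mathrm d}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\one}{\mathbf 1}

\title{Learning Energies from Evolutions of Critical Points\\ under Unknown Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evolution of critical points of an energy $E(t,x)$ started at $x_0$ is held in equilibrium by the load $\nabla E(0,x_0)$. The learning scheme of Almi, Fornasier, and Huber takes this load as data, although it is a value of the gradient to be learned. We ask whether the trajectories alone determine the energy, up to its scale and a linear term. For a generic smooth energy on $\R^d$ we prove that two snapshots of the trajectories suffice if $d\geq3$, and three if $d=2$. No convexity, parametric form, or jump rule is assumed. For observations without jumps we characterize Lipschitz stability: besides uniqueness, it requires exactly that the Jacobians of the flow have no common eigenvector. Generically this takes four snapshots if $d\geq3$, and five if $d=2$. All four numbers are optimal. For continuous observations starting at stable equilibria, the estimate persists through all later jumps and gives error bounds for finite samples. Finally, an analytic convex elastic rod shares its evolutions with an inequivalent energy if and only if its stiffness, as a function of the stress, solves a homogeneous linear differential equation of second order with constant coefficients.
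\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Evolutions of critical points and their loads}

Consider a system with states in $\R^d$ and a slowly varying energy $E(t,x)$. Any state $x_0$ becomes an equilibrium at time zero once the constant load $u=\nabla E(0,x_0)$ is applied. Almi, Fornasier, and Huber \cite{AFH} draw $x_0$ at random and let $\varepsilon\to0$ in
\begin{equation}\label{e.flow}
\varepsilon\dot x_\varepsilon(t)=-\nabla E(t,x_\varepsilon(t))+\nabla E(0,x_0),\qquad x_\varepsilon(0)=x_0 .
\end{equation}
They build on the compactness theory of \cite{AR}, since extended in \cite{ARS}. The limit curves may jump, and their left-continuous representatives satisfy
\begin{equation}\label{e.eq}
\nabla E(t,x(t))=\nabla E(0,x_0)\qquad\text{for all }t\in[0,T].
\end{equation}
The energy is then reconstructed by minimizing empirical versions of
\begin{equation}\label{e.J}
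\mathcal J(\hat E)=\Ex\,\frac1T\int_0^T|\nabla\hat E(t,x(t))-u|^2\di t .
\end{equation}

To evaluate \eqref{e.J} one must know the load of every experiment. By \eqref{e.eq}, this amounts to being told the value of $\nabla E$ at every observed state. If the load is a residual force in a specimen, or the private preference of an agent, this information is not available. We therefore ask: \emph{do the trajectories alone determine the energy?}

Replacing $E$ by $\lambda E+v\cdot x+c(t)$, with $\lambda>0$, only rescales $\varepsilon$ in \eqref{e.flow}, so this much ambiguity is unavoidable. There can be much more. For every map $\Phi$, the field $\Phi(\nabla E)$ is constant along the same curves, and for $d=1$ it is again a gradient. There are also examples in every dimension. For a chain of $n=d+1$ springs with strains $z_i$ and prescribed moving ends, the energies
\begin{equation}\label{e.toda}
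\sum_{i}e^{z_i}\qquad\text{and}\qquad \frac12\sum_ie^{2z_i}-\frac1n\Big(\sum_ie^{z_i}\Big)^2
\end{equation}
are such that every solution of \eqref{e.eq} for the first is a solution for the second (Remark~\ref{r.toda}).

\subsection{Learning the energy from the motion alone}

The closest results we know on learning from equilibria without force data concern unknowns with a prescribed structure. Hao, Maggioni, and Zhong \cite{HMZ} learn radial interaction kernels from steady states, up to scale, by minimizing a normalized residual. Their identifiability theorem assumes that the null space is one-dimensional. Washburn and Simons \cite{WS} recover a scalar constitutive law on a graph from equilibrium positions. Peyr\'e, Poon, and Tron \cite{PPT} identify a bilinear transport cost, up to scale, when the Hessians of a Brenier potential span the symmetric matrices. Our Lemma~\ref{l.three} is of the same linear-algebraic kind. For convex energies and loads with a known law, identification follows from Brenier's theorem, as in \cite{CGHP}. In our problem the unknown is an arbitrary function of $(t,x)$, and nothing is known about the loads.

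The problem turns out to be related to counting the entropies of a system of conservation laws \cite{G,FL}. Jenssen and Kogan \cite{JK} list the possible numbers of entropies, in terms of the eigenframe, for systems of three equations and for a class of rich systems. They also recall the expectation that a random system has few entropies, if any. Our systems are not random in that sense, since they have one entropy by construction, and we have to exclude a second one in every dimension $d\geq3$.

We replace $u$ in \eqref{e.J} by the load $\nabla\hat E(0,x_0)$ that the competitor itself predicts, and call the resulting functional $\K$. A \emph{snapshot} records the positions of all trajectories at one time, with their labels. The initial positions count as one snapshot. We prove four results.

\medskip\noindent{\bf 1. Generic identifiability.} For a generic energy and $d\geq2$, the functional $\K$ vanishes only if $\nabla\hat E=\lambda\nabla E+v$ along the observations (Theorem~\ref{t.id}). The initial equilibria may be unstable, and the curves may switch between critical points in any way. The competitors have the regularity $W^{2,\infty}$ used in \cite{AFH}.

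\medskip\noindent{\bf 2. An inequality of Korn type.} In the absence of jumps, we give a necessary and sufficient condition for $\K$ to control the $L^2$ error of the gradient (Theorem~\ref{t.korn}). This is the analogue of the coercivity condition of \cite{BFHM}, on the whole space of competitors. It extends through later jumps (Theorem~\ref{t.count}) and yields finite sample bounds (Corollary~\ref{c.learn}).

\medskip\noindent{\bf 3. The exact number of snapshots.} The least numbers of snapshots that suffice generically are as follows (Theorems~\ref{t.id} and~\ref{t.count}, Proposition~\ref{p.sharp}).
\begin{center}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\geq3$\\ \hline
identifiability & none suffices & 3 & 2\\
coercivity (observations without jumps) & none suffices & 5 & 4
\end{tabular}
\end{center}

\noindent{\bf 4. The exceptional rods.} The rod energies of \cite[Section~5]{AFH} are far from generic. In the analytic convex regime we determine all those that cannot be identified (Theorem~\ref{t.rod}).

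\medskip\noindent{\bf Notation.} We write $E_t=E(t,\cdot)$, and $\nabla$ acts on the space variable. A matrix is \emph{scalar} if it is a multiple of the identity. A function on a closed set is \emph{smooth} if it is the restriction of a $C^\infty$ function. We set $(\operatorname{curl}w)_{ij}=\partial_iw_j-\partial_jw_i$ and $\one=(1,\dots,1)$. For $j>0$, $H^{-j}(\Omega)$ is the dual of $H^j_0(\Omega)$.

\section{Observations without loads}

\subsection{Main assumptions and definitions}

The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] $E\in C^\infty([0,T]\times\R^d)$.
\item[(H2)] $\Omega\subset\R^d$ is bounded, open, and convex. The probability measure $\mu_0$ on $\Omega$ has a density bounded above and below by positive constants.
\item[(H3)] $x(\cdot)$ is a random left-continuous curve in a fixed ball $\overline B_R$, with $x(0)=x_0\sim\mu_0$, which satisfies \eqref{e.eq}.
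\end{itemize}
The limits of \eqref{e.flow} constructed in \cite[Sections~2.2 and~3.2]{AFH} satisfy (H3).

The observation times are described by a probability measure $\theta$ with support $S$. It is uniform either on $S=\{0=t_0<\dots<t_m\}$ ($m+1$ snapshots) or on $S=[0,T]$ (continuous observation). A \emph{competitor} is any $\hat E\in W^{2,\infty}_{\rm loc}([0,T]\times\R^d)$. We set
\begin{equation}\label{e.K}
\K(\hat E)=\Ex\int|\nabla\hat E_t(x(t))-\nabla\hat E_0(x_0)|^2\di\theta(t).
\end{equation}
For a field $w(t,x)$ let $\|w\|^2=\Ex|w(0,x_0)|^2+\Ex\int|w(t,x(t))|^2\di\theta$. The total and the initial reconstruction errors are
\[
\D(\hat E)=\min_{\lambda\in\R,\,v\in\R^d}\|\nabla\hat E-\lambda\nabla E-v\|^2,\qquad
\D_0(\hat E)=\min_{\lambda\in\R,\,v\in\R^d}\|\nabla\hat E_0-\lambda\nabla E_0-v\|_{L^2(\mu_0)}^2 .
\]
By \eqref{e.eq}, subtracting $\lambda E+v\cdot x$ from $\hat E$ does not change the integrand of \eqref{e.K}. Hence
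\begin{equation}\label{e.basic}
\K\leq2\D,\qquad \D_0\leq\D\leq3\D_0+2\K .
\end{equation}

\begin{definition}
The energy $E$ is \emph{identifiable} if $\K(\hat E)=0$ implies $\D(\hat E)=0$. The functional $\K$ is \emph{coercive} if there is $C>0$ such that $\D(\hat E)\leq C\K(\hat E)$ for all competitors.
\end{definition}

We understand genericity in the sense of prevalence \cite{HSY}. Let $\mathcal P$ be the finite-dimensional space of functions $e^{-|x|^2}q(t,x)$, where $q$ is a polynomial of degree at most $29$. By Hermite interpolation, its elements realize arbitrary $5$-jets at any five distinct points.

\begin{definition}
Fix $\Omega$ and $S$. A property holds for \emph{generic} $E$ if, for every smooth $E^\circ$, it holds for $E=E^\circ+p$ for Lebesgue-a.e.\ $p\in\mathcal P$.
\end{definition}

\subsection{Regular observations and entropies}

The next definition makes precise what we mean by the absence of jumps.

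\begin{definition}
The observation is \emph{regular} if $\nabla^2E_0>0$ on $\Ob$ and there is a continuous map $X\colon S\times\Ob\to\R^d$ such that $x(t)=X_t(x_0)$ on $S$ almost surely, and $H_t(x):=\nabla^2E_t(X_t(x))$ is invertible on $S\times\Ob$.
\end{definition}

In this case $\nabla E_t\circ X_t=\nabla E_0$, and $X$ is smooth by the implicit function theorem. The Jacobians
\[
A_t:=DX_t=H_t^{-1}H_0
\]
are self-adjoint for the scalar product $H_0$. Thus their eigenvalues are real and $A_t^T=H_0A_tH_0^{-1}$. We define
\begin{equation}\label{e.L}
L_t\varphi=\operatorname{curl}(A_t^T\nabla\varphi)=\nabla^2\varphi\,A_t-A_t^T\,\nabla^2\varphi .
\end{equation}

\begin{lemma}\label{l.reg}
For a regular observation the following facts hold.
\begin{itemize}
\item[(a)] Every competitor satisfies $\int\|L_t\hat E_0\|^2_{H^{-1}(\Omega)}\di\theta\leq C\K(\hat E)$.
\item[(b)] For every smooth $\psi$ on $S\times\Ob$ there is a smooth $\hat E$ with $\hat E_t\circ X_t=\psi_t$ for $t\in S$.
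\item[(c)] If $\varphi\in C^\infty(\Ob)$ and $L_t\varphi=0$ for all $t\in S$, there is a smooth $\hat E$ with $\hat E_0=\varphi$ on $\Omega$ and $\K(\hat E)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_t=\nabla\hat E_t\circ X_t-\nabla\hat E_0$. Then $A_t^T\nabla\hat E_0=\nabla(\hat E_t\circ X_t)-A_t^Tr_t$. Therefore $L_t\hat E_0=-\operatorname{curl}(A_t^Tr_t)$, which gives (a).

The map $\nabla E_0$ is injective on the convex set $\Ob$, so $(t,x)\mapsto(t,X_t(x))$ is a homeomorphism of $S\times\Ob$ onto its image. Locally it is the restriction of a diffeomorphism. We compose $\psi$ with the local inverses and glue by a partition of unity, obtaining (b).

For (c), fix $x_*\in\Omega$ and let $\psi_t(x)$ be $\varphi(x_*)$ plus the integral of the curl-free field $A_t^T\nabla\varphi$ along the segment from $x_*$ to $x$. Then $\psi_0=\varphi$, and the energy given by (b) satisfies $\nabla\hat E_t\circ X_t=\nabla\varphi$.
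\end{proof}

\begin{remark}
The equation $L_t\varphi=0$ says that $\varphi$ is an entropy, not necessarily convex, of the system $\partial_sw+\partial_yX_t(w)=0$. Identifiability thus means that $E_0$ is the only common entropy of the observed maps, up to scale and affine functions.
\end{remark}

\section{Identifiability of generic energies}

\begin{theorem}\label{t.id}
Let $d\geq2$. Suppose that the observation is continuous, or consists of at least three snapshots, or of two snapshots with $d\geq3$. Then a generic $E$ is identifiable from every random curve satisfying {\rm(H3)}.
\end{theorem}

Here $x(t)$ need not be a continuous function of $x_0$, nor a function of $x_0$ at all. We therefore use the load as the independent variable. A point $y$ is \emph{nondegenerate} for $E_t$ if $\nabla^2E_t(y)$ is invertible. Near such a point $\nabla E_t$ has a smooth inverse $Y(u)$, which we call a \emph{branch}. Locally $Y=\nabla W$, where $W$ is the Legendre transform of $E_t$, and $G:=\nabla^2W=(\nabla^2E_t\circ Y)^{-1}$. For any competitor, the locally Lipschitz map $\Phi=\nabla\hat E_t\circ Y$ has the property that
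\begin{equation}\label{e.sym}
G\,D\Phi=G\,(\nabla^2\hat E_t\circ Y)\,G\quad\text{is symmetric a.e.}
\end{equation}

\subsection{Rigidity for two and for three branches}

\begin{lemma}\label{l.three}
There is a nonzero polynomial $P_3$ on triples of symmetric matrices with the following property. If $P_3(G_0,G_1,G_2)\neq0$ and $G_0A$, $G_1A$, $G_2A$ are symmetric, then $A$ is scalar.
\end{lemma}

\begin{proof}
Scalar matrices always solve this linear system for $A$. For $G_0=I$, $G_1=\operatorname{diag}(1,\dots,d)$, and $G_2=\one\one^T$, the three conditions force $A$ to be, in turn, symmetric, diagonal, and scalar. Take for $P_3$ a minor of order $d^2-1$ of the system which is nonzero at this triple.
\end{proof}

No pointwise argument of this kind works for two branches, since two positive definite forms can be diagonalized together. We have to use that $D\Phi$ is a Jacobian.

\begin{proposition}\label{p.two}
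Let $d\geq3$. There is a nonzero polynomial $P_2$ in the derivatives of orders $2$ to $5$ of two functions with the following property. Let $W_0,W_1$ be smooth on an open set on which $P_2\neq0$, and let $\Phi$ be locally Lipschitz there. If $\nabla^2W_0D\Phi$ and $\nabla^2W_1D\Phi$ are symmetric a.e., then $D\Phi$ is scalar a.e.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to Taylor polynomials.} Identify a pair $\mathbf w$ of such jets with a pair of polynomials $W_0,W_1$ having terms of degrees $2$ to $5$. For a polynomial map $\Phi$ of degree at most $4$, let $\mathsf M(\mathbf w)\Phi$ list the derivatives of order at most $3$, at the origin, of the skew parts of $\nabla^2W_lD\Phi$, $l=0,1$. Let $\mathsf Q\Phi$ be the trace-free part of $D\Phi(0)$. The matrix $\mathsf M(\mathbf w)$ is linear in $\mathbf w$. We claim that
\begin{equation}\label{e.claim}
\ker\mathsf M(\mathbf w)\subset\ker\mathsf Q\qquad\text{for all $\mathbf w$ in a nonempty open set.}
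\end{equation}
Assume this. Let $r$ be the maximal rank of $\mathsf M(\mathbf w)$, and let $P_2$ be a minor of order $r$ that is not identically zero. The minors of order $r+1$ of the matrix obtained by stacking $\mathsf M(\mathbf w)$ and $\mathsf Q$ vanish on an open set, hence identically. By Cramer's rule, $\mathsf Q=\mathsf C(\mathbf w)\mathsf M(\mathbf w)$ on $\{P_2\neq0\}$, with $\mathsf C$ smooth there. Applying this at each point gives smooth coefficients $\mathsf C_{l,\alpha}$ such that
\[
D\Phi-\tfrac1d(\operatorname{div}\Phi)I=\sum_{l=0,1}\ \sum_{|\alpha|\leq3}\mathsf C_{l,\alpha}(u)\,\partial^\alpha\operatorname{skew}(\nabla^2W_lD\Phi)
\]
for all smooth $\Phi$. This identity extends to distributions and proves the proposition. In particular, although we prove \eqref{e.claim} near a convex $W_0$, the conclusion covers Hessians of every signature.

\emph{Step 2: a relation between three eigenvalues.} Let $\Phi\in\ker\mathsf M(\mathbf w)$ and $A=D\Phi$. We write $O_r$ for a smooth function that is $O(|u|^r)$. Restrict $\mathbf w$ so that, near the origin, $G_0=\nabla^2W_0>0$ and $G_0^{-1}\nabla^2W_1$ has simple eigenvalues $\kappa_i$. Let $R_i$ be smooth $G_0$-orthonormal eigenvectors. For distinct $i,j,k$ put
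\[
s_{ijk}=D^3W_0(R_i,R_j,R_k),\qquad \rho_{ijk}=D^3W_1(R_i,R_j,R_k)/s_{ijk}.
\]
We also require $s_{ijk}\neq0$ and $\rho_{ijk}\notin\{\kappa_1,\dots,\kappa_d\}$. These conditions define a nonempty open set of jets.

The entries $a_{ij}=G_0(R_i,AR_j)$ satisfy $a_{ij}=a_{ji}+O_4$ and $\kappa_ia_{ij}=\kappa_ja_{ji}+O_4$. With $\lambda_i=a_{ii}$, it follows that
\begin{equation}\label{e.diag}
AR_i=\lambda_iR_i+O_4 .
\end{equation}
Differentiating the symmetry conditions shows that, for $l=0,1$,
\[
D^3W_l(\xi,A\xi',\xi'')+\nabla^2W_l\big(\xi,D^2\Phi(\xi',\xi'')\big)
\]
is symmetric in $\xi,\xi'$ up to $O_3$. Fix distinct $i,j,k$, drop these indices from $s$ and $\rho$, and put $p_i=G_0(R_i,D^2\Phi(R_j,R_k))$, and cyclically. Inserting $R_i,R_j,R_k$ in all orders, we find that each of the quantities
\[
p_i-s\lambda_i,\qquad \kappa_ip_i-s\rho\lambda_i
\]
is the same for the three indices, up to $O_3$. Call the two values $c$ and $c'$. Then $s(\kappa_i-\rho)\lambda_i=c'-c\kappa_i+O_3$. Multiplying by $\kappa_j-\kappa_k$ and summing cyclically gives
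\[
\sum_{\rm cyc}(\kappa_j-\kappa_k)(\kappa_i-\rho)\lambda_i=O_3 .
\]
The three coefficients are nonzero and their sum is zero. Hence there is a smooth function $\beta$, depending on the triple, such that
\begin{equation}\label{e.triple}
\lambda_j-\lambda_k=\beta\,(\kappa_j-\kappa_k)(\kappa_i-\rho_{ijk})+O_3
\end{equation}
for every ordering of the triple.

\emph{Step 3: the case $d\geq4$.} Evaluate at the origin and set $\delta_i=(\lambda_i-\lambda_4)/(\kappa_i-\kappa_4)$ for $i\neq4$. By \eqref{e.triple}, $\delta_i=\delta_j(\kappa_j-\rho_{ij4})/(\kappa_i-\rho_{ij4})$. Therefore
\[
\delta_1=\frac{\kappa_2-\rho_{124}}{\kappa_1-\rho_{124}}\cdot\frac{\kappa_3-\rho_{234}}{\kappa_2-\rho_{234}}\cdot\frac{\kappa_1-\rho_{134}}{\kappa_3-\rho_{134}}\;\delta_1 .
\]
The numbers $\rho_{ijk}(0)$, $i<j<k$, can be varied independently through $D^3W_1(0)$. So the product differs from $1$ on a nonempty open set of jets. There $\delta_1=0$, hence all $\delta_i$ vanish, and $A(0)$ is scalar.

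\emph{Step 4: the case $d=3$.} Regard the $R_i$ as derivations. Since $AR_i=R_i\Phi$, we have $R_j(AR_i)-R_i(AR_j)=A[R_j,R_i]$. Insert \eqref{e.diag} and take the $R_i$-component. This gives the classical relations (compare \cite[(2.18)]{JK})
\begin{equation}\label{e.lam}
R_j\lambda_i=\Gamma_{ij}(\lambda_j-\lambda_i)+O_3,\qquad i\neq j,
\end{equation}
where $\Gamma_{ij}$ is the $R_i$-component of $(DR_j)R_i$. Now apply $R_i$ to \eqref{e.triple}. By \eqref{e.lam} and \eqref{e.triple}, the derivative of the left side is a multiple of $\beta$, up to $O_3$. Solving for $R_i\beta$, we obtain
\[
R_i\beta=\omega_i\beta+O_2,\qquad \omega_i=\frac{R_i\rho}{\kappa_i-\rho}+b_i ,
\]
where $b_i(u)$ is a smooth function of the second and third derivatives of $W_0,W_1$ at $u$. Write $[R_1,R_2]=\sum_ic_iR_i$. Computing $[R_1,R_2]\beta$ in two ways yields
\[
\Xi\,\beta(0)=0,\qquad \Xi:=\Big(R_1\omega_2-R_2\omega_1-\sum_ic_i\omega_i\Big)(0).
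\]
Fifth derivatives enter $\Xi$ only through $R_1R_2\rho$ and $R_2R_1\rho$. Thus
\[
\Xi=\Big(\frac1{\kappa_2-\rho}-\frac1{\kappa_1-\rho}\Big)\frac{D^5W_1(R_1,R_1,R_2,R_2,R_3)}{s}+\Xi',
\]
with $\Xi'$ independent of $D^5W_1(0)$. The first factor is nonzero, so $\Xi\neq0$ on a nonempty open set of jets. There $\beta(0)=0$, and $A(0)$ is scalar. This proves \eqref{e.claim}.
\end{proof}

\subsection{From local to global identifiability}

A degenerate point $y$ of $E_0$ is a \emph{fold} if the kernel of $\nabla^2E_0(y)$ is a line $\R e$ and $D^3E_0(y)(e,e,e)\neq0$. The remaining degenerate points form a closed set, which we denote by $Z$.

\begin{lemma}\label{l.gen}
Let $d\geq2$ and $0=t_0<\dots<t_m$. A generic $E$ has the following properties.
\begin{itemize}
\item[(a)] For a.e.\ $u$, all solutions $(t_l,y)$ of $\nabla E_{t_l}(y)=u$ are nondegenerate, and the branches through any three distinct solutions satisfy $P_3\neq0$ at $u$. If $d\geq3$, the branches through any two satisfy $P_2\neq0$ at $u$.
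\item[(b)] $\mathcal H^{d-1}(Z)=0$.
\item[(c)] If $m\leq4$ and $(m-2)(d-1)>1$, there are no points $y_0,\dots,y_m$, unit vector $\xi$, and numbers $\nu_l$ such that
\[
\nabla E_{t_l}(y_l)=\nabla E_0(y_0),\qquad\nabla^2E_{t_l}(y_l)\xi=\nu_l\nabla^2E_0(y_0)\xi,\qquad l=1,\dots,m.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use parametric transversality in the following form. Let $\Psi\colon N\times\mathcal P\to\R^K$ be a smooth submersion, and let $\Sigma\subset\R^K$ be a finite union of submanifolds of codimension at least $c$. Then, for a.e.\ $p$, so is $\Psi(\cdot,p)^{-1}(\Sigma)\subset N$. In particular, this set is empty if $c>\dim N$. All maps below are submersions by the choice of $\mathcal P$.

(a) Fix $u$, $r\in\{2,3\}$, and $r$ of the times, with repetitions allowed. Let $N$ be the $rd$-dimensional manifold of $r$-tuples of distinct points $(t,y)$ with these times. Let $\Psi$ list the space derivatives of $E$ of orders $1$ to $5$ at these points. The Legendre transform acts as a diffeomorphism on the jets of orders $2$ to $5$ with invertible Hessian. So the conditions that all gradients equal $u$, all Hessians are invertible, and $P_r=0$ define a set of codimension at least $rd+1$. It is avoided for a.e.\ $p$. The set of exceptional pairs $(u,p)$ is $\sigma$-compact, so by Fubini's theorem, for a.e.\ $p$, it is avoided for a.e.\ $u$. Nondegeneracy for a.e.\ $u$ is Sard's theorem.

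(b) Symmetric matrices of corank at least two have codimension three. Those of corank one form a hypersurface, over which $D^3E_0(e,e,e)=0$ is one more independent condition. Hence $Z$ generically has codimension at least two.

(c) There are $2md$ equations and $(m+1)d+(d-1)+m$ unknowns. The difference is $(m-2)(d-1)-1>0$.
\end{proof}

\begin{lemma}\label{l.glue}
Let $d\geq2$ and $\mathcal H^{d-1}(Z\cap\Omega)=0$. If $\nabla^2\hat E_0$ is a multiple of $\nabla^2E_0$ at a.e.\ nondegenerate point of $\Omega$, then $\D_0(\hat E)=0$.
\end{lemma}

\begin{proof}
Let $Y$ be a branch of $E_0$ that maps a cube into $\Omega$. The map $\Phi=\nabla\hat E_0\circ Y$ has a scalar differential a.e. So its $i$-th component depends only on $u_i$, and the derivatives of these $d\geq2$ functions of different variables coincide. They are therefore constant. Hence $\nabla\hat E_0=\lambda\nabla E_0+v$ near each nondegenerate point, with unique constants $(\lambda,v)$.

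At a fold, $\partial_e\det\nabla^2E_0$ is a nonzero multiple of $D^3E_0(e,e,e)$. The nearby degenerate points thus form a hypersurface transversal to $e$, on which $\nabla E_0$ is not constant. If $(\lambda_\pm,v_\pm)$ are the constants on its two sides, continuity gives $(\lambda_+-\lambda_-)\nabla E_0=v_--v_+$ on the hypersurface. So the constants agree.

Therefore $(\lambda,v)$ is locally constant on $\Omega\setminus Z$. This set is connected and dense, because $Z\cap\Omega$ is relatively closed and $\mathcal H^{d-1}$-null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.id}]
Let $\K(\hat E)=0$. For a continuous observation, left-continuity gives $\nabla\hat E_t(x(t))=\nabla\hat E_0(x_0)$ for all $t$, almost surely. So it suffices to treat snapshots. Let $E$ satisfy Lemma~\ref{l.gen}(a),(b).

For each $l\geq1$, consider the set of $x\in\Ob$ for which some $y\in\overline B_R$ satisfies
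\begin{equation}\label{e.match}
\nabla E_{t_l}(y)=\nabla E_0(x),\qquad\nabla\hat E_{t_l}(y)=\nabla\hat E_0(x).
\end{equation}
It is closed and has full $\mu_0$-measure, so it is all of $\Ob$.

Let $Y_0$ be a branch of $E_0$ with values in $\Omega$, and let $u_*$ be a point of its domain as in Lemma~\ref{l.gen}(a). By compactness, for $u$ in a small ball $B$ around $u_*$, all solutions $y\in\overline B_R$ of $\nabla E_{t_l}(y)=u$, $l\geq1$, lie on finitely many branches $Y_1,\dots,Y_q$. These pass through distinct solutions $(t_l,y)$ at $u_*$. After shrinking $B$, the relevant polynomials $P_2,P_3$ do not vanish on $B$.

Let $G_j$ and $\Phi_j$ be associated with $Y_j$ as in \eqref{e.sym}, and put
\[
M_j=\{u\in B:\ \Phi_j(u)=\Phi_0(u)\},\qquad j=1,\dots,q.
\]
These sets are closed in $B$. By \eqref{e.match}, those belonging to any one time $t_l$ cover $B$. Lipschitz maps have the same differential a.e.\ on the set where they coincide. Hence $G_0D\Phi_0$ and $G_jD\Phi_0$ are symmetric a.e.\ on $M_j$.

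By Lemma~\ref{l.three}, $D\Phi_0$ is scalar at a.e.\ point belonging to two of the sets $M_j$. With at least three snapshots, every point of $B$ is of this kind. With two snapshots, a point belonging to only one $M_j$ is interior to it, because the other sets are closed and together with $M_j$ they cover $B$. Proposition~\ref{p.two} applies on the interior of $M_j$.

Thus $D\Phi_0$ is scalar a.e.\ in $B$, and hence a.e.\ on the domain of $Y_0$. Lemma~\ref{l.glue} gives $\D_0(\hat E)=0$, and \eqref{e.basic} gives $\D(\hat E)=0$.
\end{proof}

\section{Stable learning of energies}

\subsection{A characterization of coercivity}

\begin{theorem}\label{t.korn}
For a regular observation, $\K$ is coercive if and only if $E$ is identifiable and
\begin{equation}\label{e.C}
\text{for every $x\in\Ob$, the matrices $A_t(x)$, $t\in S$, have no common eigenvector.}
\end{equation}
\end{theorem}

The sufficiency proof follows the approach to Korn-type inequalities through the Nullstellensatz \cite{N,Sm}. We need the Lions--Ne\v cas lemma \cite{N,AG}: on a bounded Lipschitz domain and for every $j\in\mathbb Z$, if $f$ and $\nabla f$ belong to $H^{j-1}$, then $f\in H^j$ and
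\begin{equation}\label{e.necas}
\|f\|_{H^j}\leq C\big(\|f\|_{H^{j-1}}+\|\nabla f\|_{H^{j-1}}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.korn}]
\emph{Sufficiency.} The entries of $L_t$ have the symbols $\xi_i(A_t^T\xi)_j-\xi_j(A_t^T\xi)_i$. A common zero $\xi\in\mathbb C^d\setminus\{0\}$ would be a common eigenvector of the $A_t^T(x)$. The eigenvalues are real, so its real or imaginary part would be one too. Applying $H_0^{-1}$ would then contradict \eqref{e.C}.

By the Nullstellensatz, for each $x$ there are $k\geq2$ and finitely many of these symbols $q_l$ such that the map
\[
\mathsf T(x)\colon(b_l)_l\mapsto\sum_lb_l\,q_l(x,\cdot),
\]
from tuples of forms of degree $k-2$ to forms of degree $k$, is onto. Surjectivity persists when $k$ is increased, when symbols are added, and under small perturbations. By compactness, one choice works on all of $\Ob$. For the same reason we may replace each selected entry of $L_t$ by its $\theta$-average over a small neighborhood of $t$. Call the resulting scalar operators $\bar L_l$.

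The right inverse $\mathsf T^*(\mathsf T\mathsf T^*)^{-1}$ is smooth on $\Ob$. Hence, for $|\alpha|=k$,
\begin{equation}\label{e.null}
\partial^\alpha=\sum_lB_{\alpha,l}\bar L_l+Q_\alpha,
\end{equation}
where $B_{\alpha,l}$ and $Q_\alpha$ have smooth coefficients and orders at most $k-2$ and $k-1$, respectively. Applying \eqref{e.necas} $k$ times and then \eqref{e.null}, we obtain for $\varphi\in H^1(\Omega)$
\begin{equation}\label{e.garding}
\|\varphi\|_{H^1}^2\leq C\sum_{|\alpha|\leq k}\|\partial^\alpha\varphi\|^2_{H^{1-k}}\leq C\Big(\int\|L_t\varphi\|_{H^{-1}}^2\di\theta+\|\varphi\|_{L^2}^2\Big).
\end{equation}

Let $\mathcal N$ be the space of $\varphi\in H^1$ for which the integral in \eqref{e.garding} vanishes. By continuity, such a $\varphi$ satisfies $L_t\varphi=0$ for all $t\in S$. If $\varphi\in\mathcal N\cap H^j$, then by \eqref{e.null} all its derivatives of order at most $k$ lie in $H^{j+1-k}$, so $\varphi\in H^{j+1}$. Thus $\mathcal N\subset C^\infty(\Ob)$. By Lemma~\ref{l.reg}(c) and identifiability, $\mathcal N$ is spanned by $E_0$ and the affine functions.

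It follows that
\[
\operatorname{dist}_{H^1}(\varphi,\mathcal N)^2\leq C\int\|L_t\varphi\|_{H^{-1}}^2\di\theta .
\]
Otherwise there would be unit vectors $\varphi_n\perp\mathcal N$ in $H^1$ for which the integral tends to zero. A subsequence converges in $L^2$, hence in $H^1$ by \eqref{e.garding}, and its limit is a unit vector in $\mathcal N\cap\mathcal N^\perp$. Lemma~\ref{l.reg}(a) now gives $\D_0\leq C\K$, and we conclude by \eqref{e.basic}.

\emph{Necessity.} Coercivity clearly implies identifiability. Suppose that \eqref{e.C} fails at $x_*$. Then there is a unit vector $\xi$ with $A_t^T(x_*)\xi=\nu_t\xi$, where $\nu_t$ is smooth and $\nu_0=1$. Take $\zeta\in C_c^\infty(\Omega\cap B_r(x_*))$ with $\int\zeta^2\di\mu_0=1$. By Lemma~\ref{l.reg}(b) there are competitors with
\[
\hat E^n_t(X_t(x))=n^{-1}\nu_t\,\zeta(x)\sin(n\,\xi\cdot x).
\]
They satisfy $\nabla\hat E^n_t\circ X_t=\zeta\cos(n\,\xi\cdot x)\,\nu_tA_t^{-T}\xi+O(1/n)$. On the support of $\zeta$ we have $|\nu_tA_t^{-T}\xi-\xi|\leq Cr$, so $\limsup_n\K(\hat E^n)\leq Cr^2$. On the other hand, $\nabla\hat E_0^n\rightharpoonup0$ in $L^2(\mu_0)$ and its squared norm tends to $1/2$. Hence $\D_0(\hat E^n)\to1/2$. Since $r$ is arbitrary, $\K$ is not coercive.
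\end{proof}

\subsection{The number of snapshots}

\begin{theorem}\label{t.count}
Let $d\geq2$. For generic $E$, the functional $\K$ is coercive in each of the following cases.
\begin{itemize}
\item[(a)] The observation is regular and has at least four snapshots if $d\geq3$, or at least five if $d=2$.
\item[(b)] The observation is continuous, $\nabla^2E_0>0$ on $\Ob$, and $x(\cdot)$ is a limit of solutions of \eqref{e.flow}, possibly with jumps.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Identifiability follows from Theorem~\ref{t.id}. A common eigenvector of the $A_{t_l}(x)$ satisfies $H_{t_l}\xi=\nu_lH_0\xi$. This is excluded by Lemma~\ref{l.gen}(c), with $m=3$ if $d\geq3$ and $m=4$ if $d=2$. Now apply Theorem~\ref{t.korn}.

(b) By the implicit function theorem there are $\tau,r,\alpha>0$ and a smooth solution $X$ of $\nabla E_t\circ X_t=\nabla E_0$ on $[0,\tau]\times\Ob$, with $X_0=\mathrm{id}$ and $\nabla^2E_t\geq\alpha I$ on $B_r(X_t(x))$. The function $e(t)=|x_\varepsilon(t)-X_t(x_0)|$ vanishes at $t=0$ and satisfies $\dot e\leq-\alpha e/\varepsilon+C$ a.e., as long as $e<r$. For small $\varepsilon$ this gives $e\leq C\varepsilon/\alpha$. Hence the observation restricted to $[0,\tau]$ is regular.

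Generically, Theorem~\ref{t.id} and Lemma~\ref{l.gen}(c) apply simultaneously to the countably many sets of times $\{0,T/n,\dots,4T/n\}$, $n\geq4$. One of these sets lies in $[0,\tau]$. By Theorem~\ref{t.korn}, the functional $\K_\tau$ of the restricted observation is coercive. Therefore $\D_0\leq C\K_\tau\leq C(T/\tau)\K$, and \eqref{e.basic} gives the estimate on all of $[0,T]$.
\end{proof}

We next show that fewer snapshots fail on open sets of energies. These sets contain $E^\circ+p$ for all small $p\in\mathcal P$, so the corresponding generic statements are false.

\begin{proposition}\label{p.sharp}
Fix the snapshot times. There is a smooth energy $E^\circ$, uniformly convex in $x$, such that every smooth $E$ with $\sup_t\|E_t-E^\circ_t\|_{C^2(\R^d)}$ small has a regular observation and the following properties.
\begin{itemize}
\item[(a)] $E$ is not identifiable if $d=1$, or if there is one snapshot, or if $d=2$ and there are two.
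\item[(b)] $\K$ is not coercive if there are at most three snapshots, or if $d=2$ and there are four.
\end{itemize}
\end{proposition}

\begin{proof}
For a uniformly convex energy, \eqref{e.eq} has a unique solution and the observation is regular. If $d=1$ or $S=\{0\}$, all $L_t$ vanish, and Lemma~\ref{l.reg}(c) applies to every $\varphi$.

Let $d\geq2$, and translate so that $0\in\Omega$. Take a cutoff $\chi$ equal to $1$ near $0$, and $\gamma>0$ so small that the functions
\[
W_0=\tfrac12|u|^2,\quad W_1=\tfrac12\sum_jju_j^2,\quad W_2=W_0+\tfrac\gamma2\chi\,u_1\sum_{j\geq2}u_j^2,\quad W_3=W_0+\tfrac\gamma2\chi\,u_1^2u_2
\]
are uniformly convex. For $l\leq\min\{m,3\}$, let $E^\circ_{t_l}$ be the Legendre transform of $W_l$, and interpolate by a partition of unity in $t$. For $E$ close to $E^\circ$, the matrix $A_{t_l}$ is uniformly close to $\nabla^2W_l$ on a neighborhood of $\Ob$.

(a) Let $d=2$, $m=1$, and $A=A_{t_1}$. The equation $L_{t_1}\varphi=0$ reads
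\[
A_{12}\partial_{11}\varphi+(A_{22}-A_{11})\partial_{12}\varphi-A_{21}\partial_{22}\varphi=0 .
\]
Modify $A$ outside $\Ob$ so that it stays close to $\operatorname{diag}(1,2)$ and equals it outside a compact set. The equation is then strictly hyperbolic with respect to the lines $x_1+x_2=\text{const}$. It has a global smooth solution for all smooth Cauchy data on $x_1+x_2=0$. The restrictions of these solutions to $\Omega$ form an infinite-dimensional space, and we conclude by Lemma~\ref{l.reg}(c).

(b) We show that \eqref{e.C} fails. This is obvious for $m\leq1$. The matrix $A_{t_1}(x)$ has a continuous eigenbasis $r_j(x)$ close to the standard basis. Let $\ell_j(x)$ be the dual basis. For $m=2$, consider the map $x\mapsto(\ell_j\cdot A_{t_2}r_1)_{j\geq2}$ on a fixed small ball of $\{x_1=0\}$ centered at $0$. It is uniformly close to $\gamma(x_j)_{j\geq2}$, so it has a zero by Brouwer's theorem. There $r_1$ is a common eigenvector. For $m=3$ and $d=2$, use instead the map $(\ell_2\cdot A_{t_3}r_1,\ \ell_2\cdot A_{t_2}r_1)$, which is close to $\gamma(x_1,x_2)$ on a small disc.
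\end{proof}

\subsection{Learning from finitely many evolutions}

Let $x^1,\dots,x^N$, $N\geq2$, be independent copies of $x(\cdot)$. We observe curves $\tilde x^i$ in $\overline B_R$ with the same initial points, for instance solutions of \eqref{e.flow} with $\varepsilon>0$. Put $\delta^2=\frac1N\sum_i\int|\tilde x^i-x^i|^2\di\theta$.

We fix the scale by requiring that $\nabla E_0$ has variance $1$ under $\mu_0$. Let $V$ be a nonempty compact subset of an $n$-dimensional space of competitors. We assume that its elements have the same normalization and norm at most $M$ in $W^{2,\infty}([0,T]\times\overline B_R)$. Put $h=\min_V\|\nabla\hat E-\nabla E\|_{L^\infty([0,T]\times\overline B_R)}$. Let $\hat E_N$ minimize over $V$ the functional
\[
\tilde\K_N(\hat E)=\frac1N\sum_{i=1}^N\int|\nabla\hat E_t(\tilde x^i(t))-\nabla\hat E_0(x_0^i)|^2\di\theta(t).
\]

\begin{corollary}\label{c.learn}
Suppose that $\K$ is coercive, and let $s>0$. With probability at least $1-e^{-s}$,
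\[
\min_{\pm,\;v\in\R^d}\|\nabla\hat E_N\pm\nabla E-v\|^2\leq C\Big(h^2+\delta^2+\frac{n\log N+s}{N}\Big),
\]
where $C$ depends only on $M$ and on the coercivity constant.
\end{corollary}

\begin{proof}
Let $\K_N$ be the empirical functional of the exact curves. On $V$ we have $|\tilde\K_N^{1/2}-\K_N^{1/2}|\leq M\delta$. Both $\K^{1/2}$ and $\K_N^{1/2}$ are seminorms that vanish at $E$ and are bounded by twice the uniform norm of the gradient. Minimality therefore gives $\K_N(\hat E_N)^{1/2}\leq2h+2M\delta$.

For fixed $\hat E\in V$, the value $\K_N(\hat E)$ is a mean of independent variables in $[0,4M^2]$. By Chernoff's bound, $\K(\hat E)\leq2\K_N(\hat E)+32M^2s/N$ with probability at least $1-e^{-s}$. The set $V$ has a $1/N$-net, for the uniform norm of the gradient, with at most $(1+2MN)^n$ points. A union bound shows that $\K(\hat E_N)$, and hence $\D(\hat E_N)$, obeys the stated estimate.

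Let $(\lambda,v)$ attain $\D(\hat E_N)$. Comparing standard deviations at time zero gives $\big||\lambda|-1\big|^2\leq\D(\hat E_N)$. Since $\|\nabla E-\Ex\nabla E_0(x_0)\|^2=2$ by \eqref{e.eq}, we may replace $\lambda$ by $\pm1$ after adjusting $v$.
\end{proof}

\begin{remark}
The coercivity constant comes from a compactness argument and is not explicit. For finitely many snapshots separated by jumps, we have proved identifiability but no stability estimate.
\end{remark}

\section{The nonlinear elastic rod}

Let $n=d+1\geq3$, and let $a,f_1,f_2$ be smooth. The discrete rod of \cite[Section~5]{AFH} has the energy
\[
E(t,x)=\sum_{i=1}^na(z_i(t,x)),\qquad z(t,x)=\big(x_1-f_1(t),\,x_2-x_1,\,\dots,\,f_2(t)-x_d\big).
\]
The constant matrix $\mathbf D=D_xz$ maps $\R^d$ isomorphically onto $\one^\perp\subset\R^n$. We assume that the observation is continuous and regular, and that for $x\in\Ob$ all strains $z_i(t):=z_i(t,X_t(x))$ lie in an open interval $I$ on which $a''>0$. The stiffness as a function of the stress, and the relative stiffnesses along a trajectory, are
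\[
k=a''\circ(a'|_I)^{-1}\quad\text{on }J=a'(I),\qquad g_i(t)=\frac{a''(z_i(t))}{a''(z_i(0))}.
\]
The competitors remain arbitrary: the observer does not know that the system is a rod.

\begin{theorem}\label{t.rod}
Under these assumptions the following facts hold.
\begin{itemize}
\item[(a)] $\K$ is coercive if and only if, for every $x\in\Ob$,
\begin{equation}\label{e.g}
\text{$g_1,\dots,g_n$ are pairwise distinct and span a space of dimension at least $3$.}
\end{equation}
\item[(b)] Let $a$ be analytic on $I$, and let $f_2-f_1$ be nonconstant. Then $E$ fails to be identifiable if and only if $k''+b_1k'+b_0k=0$ on $J$ for some constants $b_0,b_1$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{l.irr}
If \eqref{e.g} holds at $x$, the matrices $A_t(x)$ have no common invariant subspace other than $\{0\}$ and $\R^d$. If it fails, they have a common eigenvector.
\end{lemma}

\begin{proof}
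We have $H_t=\mathbf D^T\operatorname{diag}(a''(z_i(t)))\mathbf D$. The substitution $y_i=a''(z_i(0))^{1/2}(\mathbf D\xi)_i$ identifies $\R^d$ with $\nu^\perp$, where $\nu$ is the unit vector proportional to $(a''(z_i(0))^{-1/2})_i$. Let $P=I-\nu\nu^T$ and $\Lambda_t=\operatorname{diag}(g_i(t))$. Then $A_t^{-1}$ becomes the symmetric operator $C_t=P\Lambda_tP$ on $\nu^\perp$.

If $g_i=g_j$ with $i\neq j$, a nonzero vector of $\nu^\perp$ supported on $\{i,j\}$ is a common eigenvector. If the $g_i$ span a space of dimension at most $2$, so do the $\Lambda_t$. Since $\Lambda_0=I$, all $C_t$ are then combinations of the identity and one symmetric operator, and again there is a common eigenvector.

Now assume \eqref{e.g}. With $q_t=P\Lambda_t\nu$, a direct computation gives
\[
[C_s,C_t]=q_tq_s^T-q_sq_t^T .
\]
No entry of $\nu$ vanishes, so the kernel of $\Lambda\mapsto P\Lambda\nu$ on diagonal matrices consists of the scalar ones. Hence there are $s,t$ for which $q_s,q_t$ are linearly independent.

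Let $\nu^\perp=U\oplus U'$ be an orthogonal decomposition invariant under all $C_r$. The skew operator $[C_s,C_t]$ has rank two and preserves both summands. As skew operators have even rank, it vanishes on one of them, say $U'$. Thus $q_s,q_t\in U$. For $w\in U'$ and any time $r$, we get $[C_s,C_r]w=-(q_r\cdot w)q_s\in U\cap U'$, so $q_r\cdot w=0$. This means that $\Lambda_rw\perp\nu$, and therefore $\Lambda_rw=C_rw\in U'$.

Since the $g_i$ are distinct, the $\Lambda_r$ generate the algebra of all diagonal matrices. So $U'$ is spanned by coordinate vectors. None of these is orthogonal to $\nu$, whence $U'=\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.rod}]
By \eqref{e.L}, $L_t\varphi=0$ means that $B=H_0^{-1}\nabla^2\varphi$ commutes with $A_t$. Suppose that \eqref{e.g} holds for a.e.\ $x$ and that $\K(\hat E)=0$, and take $\varphi=\hat E_0$. By Lemma~\ref{l.reg}(a) and continuity in $t$, for a.e.\ $x$ the eigenspaces of the $H_0$-self-adjoint matrix $B(x)$ are invariant under all $A_t(x)$. By Lemma~\ref{l.irr}, $B(x)$ is scalar. Lemma~\ref{l.glue} and \eqref{e.basic} then show that $E$ is identifiable. Together with Theorem~\ref{t.korn} and Lemma~\ref{l.irr}, this proves (a).

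For (b), put $c_i=a'(z_i(0))$. Since $\ker\mathbf D^T=\R\one$, equation \eqref{e.eq} reads $a'(z_i(t))=c_i+\sigma(t)$, with $\sigma$ continuous and $\sigma(0)=0$. The function $\sigma$ is nonconstant, because $\sum_iz_i=f_2-f_1$ is. We have $g_i(t)=k(c_i+\sigma(t))/k(c_i)$.

Suppose that $k$ solves no equation of the stated form. Then $k,k',k''$ are linearly independent, since a first order relation could be differentiated. Hence the analytic function
\[
\Delta(c)=\prod_{i<j<l}\det\big(k^{(r)}(c_p)\big)_{r=0,1,2;\ p=i,j,l}
\]
is nonzero a.e.\ on $J^n$. The map $(x,\sigma)\mapsto c(x)+\sigma\one$ is a local diffeomorphism, because the range of $D_xc$ is orthogonal to $(1/k(c_i))_i$ and $\one$ is not. So for a.e.\ $x$ there is a small $\sigma$ with $\Delta(c(x)+\sigma\one)\neq0$. Any three of the analytic functions $k(c_i+\cdot)$ then have a nonzero Wronskian there, and are linearly independent on every interval. Thus \eqref{e.g} holds a.e., and $E$ is identifiable.

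Conversely, suppose that $k$ solves such an equation, and complete it to a basis $k,\hat k$ of the solution space. By translation invariance, $k(s+\sigma)=\alpha(\sigma)k(s)+\beta(\sigma)\hat k(s)$ for suitable functions $\alpha,\beta$. Choose $\hat a$ on $I$ with $\hat a''=\hat k\circ a'$, and set $\varphi(x)=\sum_i\hat a(z_i(0,x))$. Then
\[
H_t=\alpha(\sigma(t))H_0+\beta(\sigma(t))\nabla^2\varphi ,
\]
so $A_t^{-1}=\alpha I+\beta B$ commutes with $B$. Lemma~\ref{l.reg}(c) gives a competitor with $\K(\hat E)=0$ and $\hat E_0=\varphi$.

If $\D(\hat E)=0$, then $\nabla^2\varphi=\lambda H_0$ for a constant $\lambda$. With $w_i=(\hat k-\lambda k)(c_i)$, the form $\sum_iw_iy_i^2$ then vanishes on $\one^\perp$. This gives $w_i+w_j=0$ for $i\neq j$, and so $w=0$ because $n\geq3$. As $c_1$ ranges over an interval, we obtain $\hat k=\lambda k$, a contradiction. Hence $E$ is not identifiable.
\end{proof}

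\begin{remark}\label{r.toda}
The exceptional potentials include $a=z^2/2$, with $k=1$; $a=z\log z$, with $k(s)=e^{1-s}$; and the Toda potential $a=e^z$, with $k(s)=s$. In the last case let $s_i=e^{z_i}$, and let $\bar s$ be their mean. The second energy in \eqref{e.toda} has the gradient $\mathbf D^T\big((s_i-\bar s)^2\big)_i$, which is constant in time because $s_i=c_i+\sigma(t)$.

The potential $a=z^2/2+z^4/4$ is not exceptional: its $k$ is analytic on $\R$ and grows like $|s|^{2/3}$, which no solution of such an equation does. Finally, by \eqref{e.basic}, the positive conclusions of Theorem~\ref{t.rod} need its hypotheses only on an initial time interval. They remain valid if the rod later enters a nonconvex range of $a$ and jumps.
\end{remark}

\end{document}
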